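\documentclass[twoside,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\w}{{\boldsymbol{w}}}
\newcommand{\x}{{\boldsymbol{x}}}
\newcommand{\vv}{{\boldsymbol{v}}}
\newcommand{\uu}{{\boldsymbol{u}}}
\newcommand{\norm}[1]{\left\Vert#1\right\Vert}
\newcommand{\inner}[1]{\left\langle#1\right\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}

\begin{document}
\title{\textbf{A Matching Lower Bound on the Local Rademacher Complexity of
$\ell_p$-Norm Multiple Kernel Learning for $p\geq2$ and Arbitrary Kernels}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the local Rademacher complexity of $\ell_p$-norm multiple kernel learning for $2\le p\le\infty$, up to an absolute constant and for arbitrarily correlated kernels. It equals the complexity of the best single weighted kernel whose ball contains the class. The earlier lower bound of Kloft and Blanchard requires independent and identically distributed feature maps. The empirical version of our bound needs no assumption at all. The population version holds for bounded kernels above explicit thresholds, and an example shows that these are optimal for every $p>2$. Thus the known upper bound can be improved by a power of the number of kernels through reweighting, and after that by a constant only. The fixed point of the complexity gives the optimal excess risk of proper learning on every fixed design.
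\end{abstract}

\noindent\textbf{Keywords:} multiple kernel learning, local Rademacher complexity, lower bounds, additive models, zonotopes

\section{Introduction}

When several kernels are available for one learning problem, they usually describe the same objects in overlapping ways. Some are nearly copies of each other, some carry separate information, and their spectra differ. A complexity analysis of multiple kernel learning (MKL) should say how this structure affects the difficulty of learning.

For one kernel the question is settled. The local Rademacher complexity, whose fixed point yields fast excess risk bounds \citep{BBM05}, is described from both sides by the spectrum of the kernel truncated at the localization radius \citep{Men03}. For kernels $k_1,\ldots,k_M$ with feature vectors $\x=(\x^{(1)},\ldots,\x^{(M)})$, \citet{KB11,KB12} studied the block-norm class
\[
 H_p=\Big\{f_\w:\x\mapsto\inner{\w,\x}~\Big|~
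 \norm{\w}_{2,p}:=\big\Vert\big(\Vert\w^{(m)}\Vert\big)_{m=1}^M\big\Vert_p\le D\Big\}.
\]
The range $p\ge2$ leads from the unweighted sum kernel ($p=2$) to the additive model in which each component has its own norm constraint ($p=\infty$). In this range they proved, for arbitrary kernels,
\begin{equation}\label{eq:KB}
 R_r(H_p)\le\sqrt{\frac2n\sum_{j\ge1}\min\big(r,D^2M^{1-\frac2p}\lambda_j\big)},
\end{equation}
where the $\lambda_j$ are the eigenvalues of $\sum_mk_m$. They matched \eqref{eq:KB} from below when the blocks $\x^{(m)}$ are centered and i.i.d. This leaves open how far \eqref{eq:KB} can be improved for any other family of kernels.

One improvement is immediate. The class $H_p$ lies in the ball of radius $D$ of many weighted kernels $k_\theta=\sum_m\theta_mk_m$, and \eqref{eq:KB} uses only equal weights. One might expect a further gain, because $H_p$ is smaller than each of these balls, and the most useful ball changes with the random signs. We show that this gain is at most an absolute constant. The constant does not depend on $p$, $M$, $n$ or the correlations, and no logarithm is lost even at $p=\infty$.

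\paragraph{Outline of the contributions.}
\begin{itemize}
\item For every sample, every family of kernels and every radius, the empirical local Rademacher complexity is bounded below by a constant times the best weighted-kernel bound (Theorem~\ref{thm:emp}).
\item The same holds for the population complexity of bounded kernels once the radius or the bound itself exceeds a threshold of order $1/n$ (Theorem~\ref{thm:pop}).
\item An example built from mutually unbiased bases shows that the dependence of these thresholds on $M$ is optimal for every $p>2$ (Theorem~\ref{thm:example}).
\item On every fixed design, the fixed point of the bound is the order of the best worst-case excess risk of a learner with values in $H_p$ (Theorem~\ref{thm:risk}).
\end{itemize}
Section~\ref{sec:disc} shows that the improvement over \eqref{eq:KB} can be a power of $M$ even for kernels with identical spectra, and discusses related work.

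\paragraph{Notation.}
Throughout, $2\le p\le\infty$, the conjugate exponent of $p$ is $p^*$, and $\nu=(p/2)^*$, so that $1/\nu=1-2/p$. The feature space $\cH=\cH_1\times\cdots\times\cH_M$ is a product of separable Hilbert spaces. Inequalities, products and reciprocals of vectors in $\mathbb R^M$ are taken coordinatewise.

Let $\x_1,\ldots,\x_n$ be independent random elements of $\cH$ with finite second moments, let $J=\frac1n\sum_i\E\,\x_i\otimes\x_i$, and let $\sigma_1,\ldots,\sigma_n$ be independent random signs, independent of the $\x_i$. For $r>0$ put
\[
 R_r(H_p)=\E\sup\Big\{\Big\langle\w,\frac1n\sum_{i=1}^n\sigma_i\x_i\Big\rangle~\Big|~
 \norm{\w}_{2,p}\le D,\ \inner{\w,J\w}\le r\Big\}.
\]
We need two cases. In the \emph{population case} the $\x_i$ are i.i.d.\ with law $P$, and $\inner{\w,J\w}=Pf_\w^2$. In the \emph{empirical case} the $\x_i$ are deterministic, and $\inner{\w,J\w}=\frac1n\sum_if_\w(\x_i)^2$. We add a hat to a symbol when only the empirical case is meant.

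For $\theta\in[0,\infty)^M$ let $T_\theta$ multiply the $m$th block by $\sqrt{\theta_m}$, and let $\lambda_1(\theta)\ge\lambda_2(\theta)\ge\cdots$ be the eigenvalues of $J_\theta=T_\theta JT_\theta$. This is the spectrum of the kernel $k_\theta$. In the empirical case its nonzero part is that of $\sum_m\theta_mK_m$, where $K_m=\frac1n\big(\langle\x_i^{(m)},\x_l^{(m)}\rangle\big)_{i,l}$.

\section{Weighted-Kernel Bounds in Multiple Kernel Learning}

The quantity that governs the complexity is
\begin{equation}\label{eq:Psi}
 \Psi_r=\inf_{\theta\in\Theta_p}\sqrt{\frac1n\sum_{j\ge1}\min\big(r,D^2\lambda_j(\theta)\big)},
 \qquad
 \Theta_p=\big\{\theta\in(0,\infty)^M~\big|~\norm{1/\theta}_\nu\le1\big\}.
\end{equation}
The vector with all entries equal to $\theta_0:=M^{1-2/p}$ belongs to $\Theta_p$ and corresponds to \eqref{eq:KB}.

Replacing $\x_i$ by $D\x_i/\sqrt r$ and $\w$ by $\w/D$ reduces to the case $D=r=1$ and divides both $R_r(H_p)$ and $\Psi_r$ by $\sqrt r$. In this normalization we write
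\[
 \xi=\frac1{\sqrt n}\sum_{i=1}^n\sigma_i\x_i,\qquad
 Z(\xi)=\sup\big\{\inner{\w,\xi}~\big|~\norm{\w}_{2,p}\le1,\ \inner{\w,J\w}\le1\big\},
\]
so that $\E\,\xi\otimes\xi=J$ and $\sqrt n\,R_1(H_p)=\E Z(\xi)$. We compare $Z^2$ with the quadratic forms
\begin{equation}\label{eq:Q}
 Q_\theta(\xi)=\sup_{\w\in\cH}\Big\{2\inner{\w,\xi}-\inner{\w,J\w}-\sum_{m=1}^M\frac{\Vert\w^{(m)}\Vert^2}{\theta_m}\Big\}
 =\inner{T_\theta\xi,(I+J_\theta)^{-1}T_\theta\xi}.
\end{equation}
Here $0/0=0$ and $a/0=\infty$ for $a>0$, and the second equality follows by substituting $\w=T_\theta\vv$. The mean of $Q_\theta(\xi)$ is the effective dimension of $k_\theta$,
\begin{equation}\label{eq:d}
 d(\theta)=\sum_j\frac{\lambda_j(\theta)}{1+\lambda_j(\theta)},
 \qquad
 d(\theta)\le\sum_j\min\big(1,\lambda_j(\theta)\big)\le2d(\theta).
\end{equation}

\begin{lemma}[Ridge representation]\label{lem:ridge}
Let $\mathcal G$ be the finite set of vectors $\eta\in\mathbb R^M$ with $\norm{\eta}_\nu\le2$ whose entries are positive integer multiples of $1/\theta_0$. For every $\xi\in\cH$:
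\begin{itemize}
\item[(a)] The map $\theta\mapsto Q_\theta(\xi)$ is nondecreasing and concave on $[0,\infty)^M$, and $Q_{\theta/L}(\xi)\ge Q_\theta(\xi)/L$ for $L\ge1$.
\item[(b)] $\displaystyle\min_{\eta\in\mathcal G}Q_{1/\eta}(\xi)\le Z(\xi)^2\le2\inf_{\theta\in\Theta_p}Q_\theta(\xi)$.
\end{itemize}
\end{lemma}

\noindent All lemmata are proved in Appendix~\ref{app}. The next proposition is the usual single-kernel bound \citep{Men03,BBM05} applied to each $k_\theta$.

\begin{proposition}[Upper bound]\label{prop:upper}
For all $r>0$ we have $R_r(H_p)\le\sqrt2\,\Psi_r$.
\end{proposition}

\begin{proof}
Take $D=r=1$. For $\theta\in\Theta_p$, Lemma~\ref{lem:ridge}(b) and Jensen's inequality give $\E Z(\xi)\le\sqrt{2d(\theta)}$. Now apply \eqref{eq:d}.
\end{proof}

\paragraph{Remark.}
The weights can be eliminated from \eqref{eq:Psi}. For a positive semidefinite matrix $K$, the sum $\sum_j\min(r,D^2\lambda_j(K))$ is the minimum of $r\rank\Pi+D^2\tr((I-\Pi)K)$ over orthogonal projections $\Pi$. Since $2/p^*=1+1/\nu$, H\"older's inequality and its equality case give $\inf_{\theta\in\Theta_p}\sum_m\theta_mt_m=\norm{t}_{p^*/2}$ for $t\ge0$. Exchanging the two infima yields
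\[
 n\widehat\Psi_r^2=\min_\Pi\Big\{r\rank\Pi+D^2\Big\Vert\big(\tr((I-\Pi)K_m)\big)_{m=1}^M\Big\Vert_{\frac{p^*}2}\Big\}.
\]
For centered and uncorrelated blocks with spectra $(\lambda^{(m)}_j)_j$, the same calculation gives
\[
 n\Psi_r^2=\inf_{h_1,\ldots,h_M\ge0}\Big\{r\sum_{m=1}^Mh_m+D^2\Big\Vert\Big(\sum_{j>h_m}\lambda_j^{(m)}\Big)_{m=1}^M\Big\Vert_{\frac{p^*}2}\Big\},
\]
where the $h_m$ are integers. An expression of this form appears in the analysis of $p\le2$ by \citet{KB11}.

\section{Lower Bound}\label{sec:lower}

Our main results state that Proposition~\ref{prop:upper} can be reversed. In both theorems, $c\in(0,1]$ is the same absolute constant.

\begin{theorem}[Lower bound, empirical version]\label{thm:emp}
For every sample, every family of kernels, every $p\in[2,\infty]$ and every $r>0$,
\[
 c\,\widehat\Psi_r\le\widehat R_r(H_p)\le\sqrt2\,\widehat\Psi_r .
\]
\end{theorem}

\begin{theorem}[Lower bound, population version]\label{thm:pop}
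Let $p\in[2,\infty]$, assume that $\Vert\x^{(m)}\Vert^2\le B$ almost surely for all $m$, and put $b=D\sqrt B\,M^{1/p^*}$. Then
\[
 c\,\Psi_r\le R_r(H_p)\le\sqrt2\,\Psi_r
\]
whenever one of the following conditions holds:
\[
 \text{\rm(i)}\quad r\ge\frac{b^2}n\ \text{ and }\ \Psi_r\ge\frac bn;
 \qquad\qquad
 \text{\rm(ii)}\quad\Psi_r\ge\frac{\sqrt M\,b}n .
\]
\end{theorem}

\paragraph{Remark 1.}
The number $b$ is the uniform bound on the functions of $H_p$ given by H\"older's inequality. Condition (i) is the counterpart of the two conditions that \citet{Men03} imposes for a single kernel. By (ii), we have $R_r(H_p)\ge c\,(\Psi_r-\sqrt M\,b/n)$ at \emph{all} radii, so the two bounds agree up to a constant factor and a term of order $1/n$.

\paragraph{Remark 2.}
For $p=\infty$ and kernels of rank one, Theorem~\ref{thm:emp} gives the localized width of an arbitrary zonotope. For $a_1,\ldots,a_M\in\mathbb R^n$ and $t>0$, up to absolute constants,
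\[
 \E\sup\Big\{\inner{\sigma,z}~\Big|~z\in\sum_m[-a_m,a_m],\ \norm z\le t\Big\}
 \asymp\inf_{\theta\in\Theta_\infty}\sqrt{\sum_j\min\Big(t^2,\lambda_j\Big(\sum_m\theta_ma_ma_m^\top\Big)\Big)} .
\]

\paragraph{Remark 3.}
By \eqref{eq:Q}, $Q_{1/\eta}(\xi)$ is a supremum of affine functions of $\eta$, so $\eta\mapsto d(1/\eta)$ is convex. A convex program in $M$ variables therefore computes $\widehat\Psi_r$ within a factor $\sqrt2$.

\bigskip\noindent
In view of Lemma~\ref{lem:ridge}(b), we must exchange an expectation with a minimum over weights. A union bound over all weights would need an effective dimension of order at least $M$, whereas for correlated kernels it can be far smaller. We therefore first reduce the number of kernels to the effective dimension. This takes two lemmata. We write $[N]=\{1,\ldots,N\}$.

\begin{lemma}[Small-ball inequality]\label{lem:small}
Let $\vv_1,\ldots,\vv_n$ be independent random elements of $\cH$, independent of the signs, with $\norm{\vv_i}^2\le U$ almost surely for some $U\ge1$. Assume that $\Gamma=\sum_i\E\,\vv_i\otimes\vv_i\preceq I$. Then
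\[
 \Prob\Big(\Big\Vert\sum_{i=1}^n\sigma_i\vv_i\Big\Vert^2\le\frac{\tr\Gamma}{10}\Big)\le\exp\Big(-\frac{\tr\Gamma}{20\,U}\Big).
\]
\end{lemma}

\begin{lemma}[Subsampling the kernels]\label{lem:sample}
Let $\theta\in(0,\infty)^M$ with $d=d(\theta)>0$, and let $N=\lceil d\rceil$. There are i.i.d.\ random vectors $\vartheta_1,\ldots,\vartheta_N\in[0,\infty)^M$, each taking finitely many values and having exactly one nonzero coordinate, such that the sums $\vartheta_S=\sum_{l\in S}\vartheta_l$ have the following properties.
\begin{itemize}
\item[(a)] $\E\,\vartheta_{[N]}\le\theta$.
\item[(b)] With probability at least $1/2$, all $S\subseteq[N]$ with $|S|\ge N/2$ satisfy
$d(\vartheta_S)\ge d/36$ and $\norm{\vartheta_S}_1\le4\norm\theta_1$.
\end{itemize}
\end{lemma}

\begin{proof}[Proof of Theorems~\ref{thm:emp} and~\ref{thm:pop}]
Only the lower bounds remain, and we may assume $\Psi_r>0$. We compare the best weights for a given $\xi$ with one deterministic weight vector. Up to a constant factor, the former can do better only by discarding a small fraction of the kernels. After subsampling there are so few ways to do this that the small-ball inequality covers all of them.

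\medskip\noindent\textsc{Step 1: Normalization.}\quad
We may assume $n\Psi_r^2\ge r$. Indeed, suppose that $r':=n\Psi_r^2<r$, and let $\theta\in\Theta_p$. Either some $D^2\lambda_j(\theta)$ is at least $r'$, or the truncations at $r'$ and at $r$ coincide. In both cases $\sum_j\min(r',D^2\lambda_j(\theta))\ge r'$. Hence $\Psi_{r'}=\Psi_r$ and $n\Psi_{r'}^2=r'$, while $R_{r'}(H_p)\le R_r(H_p)$. Condition (ii) passes from $r$ to $r'$. So does (i), because $\Psi_r\ge b/n$ means $r'\ge b^2/n$.

Now rescale to $D=r=1$. This divides $b$ by $\sqrt r$ and preserves (i) and (ii). Writing $\Psi=\Psi_1$, we have $n\Psi^2\ge1$ and must show that $\E Z(\xi)\ge c\sqrt n\,\Psi$.

\medskip\noindent\textsc{Step 2: Averaging the optimal weights.}\quad
Let $\eta(\xi)$ minimize $Q_{1/\eta}(\xi)$ over $\mathcal G$, with ties broken in a fixed order. Define the deterministic quantities
\[
 \bar\eta=\E\,\eta(\xi),\qquad\bar\theta=1/\bar\eta,\qquad d=d(\bar\theta),\qquad N=\lceil d\rceil .
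\]
We have $\norm{\bar\eta}_\nu\le2$, so $2\bar\theta\in\Theta_p$. Taking expectations in Lemma~\ref{lem:ridge}(a) and using \eqref{eq:d}, we get
\begin{equation}\label{eq:dlarge}
 d\ge\tfrac12d(2\bar\theta)\ge\tfrac14n\Psi^2\ge\tfrac14,
 \qquad\text{and hence}\qquad N\le4d .
\end{equation}
Every entry of $\bar\theta$ is at most $\theta_0$. In the population case this gives $B\Vert\bar\theta\Vert_1\le BM\theta_0=b^2$.

For an absolute constant $L\ge1$, fixed in Step 5, consider the set of discarded kernels
\[
 A(\xi)=\{m~|~\eta_m(\xi)>L\bar\eta_m\}.
\]
By Markov's inequality,
\begin{equation}\label{eq:markov}
 \Prob\big(m\in A(\xi)\big)\le1/L\qquad\text{for every }m .
\end{equation}

\medskip\noindent\textsc{Step 3: Passing to $N$ kernels.}\quad
Draw $\vartheta_1,\ldots,\vartheta_N$ as in Lemma~\ref{lem:sample} for the weights $\bar\theta$, independently of $\xi$. Let $m_l$ be the index of the nonzero coordinate of $\vartheta_l$, and put
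\[
 S(\xi)=\{l\in[N]~|~m_l\notin A(\xi)\}.
\]
The vector $\vartheta_{S(\xi)}$ is $\vartheta_{[N]}$ with the coordinates in $A(\xi)$ set to zero. For fixed $\xi$, Lemma~\ref{lem:sample}(a) therefore gives
\[
 \E_\vartheta\,\vartheta_{S(\xi)}\le\bar\theta\cdot\mathbf 1_{[M]\setminus A(\xi)}\le L/\eta(\xi).
\]
By Lemma~\ref{lem:ridge} and Jensen's inequality for the concave function $\theta\mapsto\sqrt{Q_\theta(\xi)}$,
\begin{equation}\label{eq:jensen}
 Z(\xi)\ge\sqrt{Q_{1/\eta(\xi)}(\xi)}\ge L^{-1/2}\sqrt{Q_{L/\eta(\xi)}(\xi)}
 \ge L^{-1/2}\,\E_\vartheta\sqrt{Q_{\vartheta_{S(\xi)}}(\xi)} .
\end{equation}

\medskip\noindent\textsc{Step 4: A union bound over the discarded sets.}\quad
Fix a draw of the $\vartheta_l$ for which the event in Lemma~\ref{lem:sample}(b) occurs, and fix $S\subseteq[N]$ with $|S|\ge N/2$. Put
\[
 \vv_i=n^{-1/2}(I+J_{\vartheta_S})^{-1/2}\,T_{\vartheta_S}\x_i .
\]
Then $\Vert\sum_i\sigma_i\vv_i\Vert^2=Q_{\vartheta_S}(\xi)$. The operator $\Gamma=J_{\vartheta_S}(I+J_{\vartheta_S})^{-1}$ is at most $I$ and has trace $d(\vartheta_S)\ge d/36$. In the empirical case $\vv_i\otimes\vv_i\preceq\Gamma$, so $\norm{\vv_i}^2\le1$. In the population case $\norm{\vv_i}^2\le B\norm{\vartheta_S}_1/n\le4b^2/n$. We choose $U$ as follows.
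\begin{itemize}
\item In the empirical case, and in the population case with $b^2\le n$, take $U=4$. Then $d/U\ge N/16$ by \eqref{eq:dlarge}.
\item In the population case with $b^2>n$, take $U=4b^2/n$. Here (i) fails, so (ii) holds. By \eqref{eq:dlarge} we have $d\ge Mb^2/(4n)$, that is, $d/U\ge M/16$.
\end{itemize}
With $\kappa=\min(N,M)\ge1$ and $a=1/(16\cdot720)$, Lemma~\ref{lem:small} gives in all cases
\begin{equation}\label{eq:oneS}
 \Prob_\xi\big(Q_{\vartheta_S}(\xi)\le d/360\big)\le\exp\Big(-\frac d{720\,U}\Big)\le e^{-a\kappa}.
\end{equation}

Fix an absolute constant $\varepsilon\in(0,\frac12)$ with $-\varepsilon\log\varepsilon-(1-\varepsilon)\log(1-\varepsilon)\le a/2$. By the entropy bound for binomial sums, a set with $k$ elements has at most $e^{ak/2}$ subsets of size at most $\varepsilon k$. Let $\mathcal S$ be the family of all $S\subseteq[N]$ such that
\[
 N-|S|\le\varepsilon N
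 \qquad\text{and}\qquad
 S=\{l~|~m_l\notin A\}\ \text{ for some $A\subseteq[M]$ with }|A|\le\varepsilon M .
\]
The first requirement gives $|\mathcal S|\le e^{aN/2}$ and the second gives $|\mathcal S|\le e^{aM/2}$. Thus $|\mathcal S|\le e^{a\kappa/2}$. By \eqref{eq:oneS}, the event
\begin{equation}\label{eq:good}
 \min_{S\in\mathcal S}Q_{\vartheta_S}(\xi)>d/360
\end{equation}
has conditional probability at least $1-e^{-a\kappa/2}\ge\gamma:=1-e^{-a/2}$. Its probability under the joint law of $\xi$ and the draw is therefore at least $\gamma/2$.

\medskip\noindent\textsc{Step 5: Combining the estimates.}\quad
The indices $m_l$ are independent of $\xi$. Hence \eqref{eq:markov} gives both $\E(N-|S(\xi)|)\le N/L$ and $\E|A(\xi)|\le M/L$. By Markov's inequality, $\Prob(S(\xi)\notin\mathcal S)\le2/(\varepsilon L)$. Take $L=8/(\varepsilon\gamma)$. Then with probability at least $\gamma/4$ the event \eqref{eq:good} occurs and $S(\xi)\in\mathcal S$. Taking expectations in \eqref{eq:jensen} and using \eqref{eq:dlarge}, we obtain
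\[
 \E Z(\xi)\ge\frac{\gamma}{4\sqrt L}\sqrt{\frac d{360}}\ge\frac{\gamma}{8\sqrt{360L}}\,\sqrt n\,\Psi .
\]
Since $\gamma$ and $L$ are absolute constants, both theorems follow.
\end{proof}

\section{Optimality of the Thresholds}

For $p=2$ the blocks can be merged into one without changing $H_p$, $\Psi_r$ or $b$. Condition (ii) with $M=1$ then shows that $\Psi_r\ge b/n$ alone is sufficient. One may suspect that the restriction on $r$ in (i) and the factor $\sqrt M$ in (ii) come only from the union bound. The following example shows that both are needed as soon as $p>2$.

We use one published fact. If $h\ge4$ is a power of $4$, then $\mathbb R^h$ has $h/2+1$ mutually unbiased orthonormal bases, meaning that any two vectors from different bases have inner product $\pm h^{-1/2}$ \citep{CCKS97}.

\begin{theorem}[Failure below the thresholds]\label{thm:example}
Let $p\in(2,\infty]$, let $h\ge4$ be a power of $4$, let $s$ be an integer with $2\le s\le h/2+1$, and let $n\ge h$. There are $M=sh$ kernels of rank one and a distribution $P$ such that, with $B=D=1$ and at the radius $r=b^2/(s^2n)$,
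\[
 \Psi_r\ge\frac1{\sqrt2\,s}\cdot\frac{\sqrt M\,b}n
 \qquad\text{and}\qquad
 R_r(H_p)\le5\,s^{-(\frac12-\frac1p)}\,\Psi_r .
\]
\end{theorem}

\noindent Fix $p>2$ and any function $\omega(M)\to0$. Taking first $s$ and then $h$ large, we see that no bound $R_r(H_p)\ge c'\Psi_r$ with $c'>0$ independent of $M$ holds in general, even if one assumes simultaneously
\[
 r\ge\omega(M)\,\frac{b^2}n,\qquad
 \Psi_r\ge\frac bn,\qquad
 \Psi_r\ge\omega(M)\,\frac{\sqrt M\,b}n .
\]

\begin{proof}
\textsc{Step 1: The distribution.}\quad
Let $G$ be the $M\times M$ Gram matrix of $s$ mutually unbiased bases of $\mathbb R^h$. The outer products of these vectors sum to $sI$, so $G=s\Pi$ for an orthogonal projection $\Pi$ of rank $h$. Let $e$ equal each standard basis vector of $\mathbb R^M$ with probability $1/(sn)$, and $0$ with the remaining probability $1-h/n$. Define
\[
 \x=\sqrt h\,(G-I)\,e\in\{-1,0,1\}^M,
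\]
and regard each coordinate as a block. Since $b^2=M\theta_0$, we have $r=\theta_0h/(sn)$ and
\begin{equation}\label{eq:J}
 J=\frac h{sn}(G-I)^2=\frac r{\theta_0}\big((s-1)^2\Pi+(I-\Pi)\big).
\end{equation}

\medskip\noindent\textsc{Step 2: Every weighted kernel has large complexity.}\quad
Let $\theta\in\Theta_p$. By \eqref{eq:J}, $J_\theta\succeq(r/\theta_0)\operatorname{diag}(\theta)$. H\"older's inequality gives $\sum_m1/\theta_m\le M^{2/p}=M/\theta_0$. Hence, by Jensen's inequality,
\[
 \sum_j\min\big(r,\lambda_j(\theta)\big)\ge r\sum_m\min\Big(1,\frac{\theta_m}{\theta_0}\Big)
 \ge r\sum_m\frac1{1+\theta_0/\theta_m}\ge\frac{rM}2 .
\]
Thus $n\Psi_r\ge\sqrt{nrM/2}=h\sqrt{\theta_0/2}=\sqrt M\,b/(\sqrt2\,s)$.

\medskip\noindent\textsc{Step 3: The class has small complexity.}\quad
Let $\uu=\sum_i\sigma_ie_i$, where the $e_i$ are the independent copies of $e$ that generate the sample. Then $\E\,\uu\uu^\top=I/s$, so $\E\norm{\Pi\uu}\le\sqrt{h/s}$. The entries of $\uu$ are integers and $p^*\le2$, so $\E\norm{\uu}_{p^*}^{p^*}\le\E\norm{\uu}_2^2=h$.

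If $\inner{\w,J\w}\le r$, then \eqref{eq:J} gives $s\norm{\Pi\w}\le\frac s{s-1}\sqrt{\theta_0}\le2\sqrt{\theta_0}$. If also $\norm{\w}_p\le1$, then
\[
 \Big\langle\w,\sum_i\sigma_i\x_i\Big\rangle=\sqrt h\,\big(s\inner{\Pi\w,\Pi\uu}-\inner{\w,\uu}\big)
 \le\sqrt h\,\big(2\sqrt{\theta_0}\norm{\Pi\uu}+\norm{\uu}_{p^*}\big).
\]
Taking expectations and using $\sqrt{\theta_0}=(sh)^{\frac12-\frac1p}$, we find
\[
 nR_r(H_p)\le\sqrt h\,\Big(2\sqrt{\theta_0h/s}+h^{\frac1{p^*}}\Big)
 =h\sqrt{\theta_0}\,\Big(2s^{-\frac12}+s^{-(\frac12-\frac1p)}\Big).
\]
By Step 2, the right-hand side is at most $3\sqrt2\,s^{-(\frac12-\frac1p)}\,n\Psi_r$.
\end{proof}

\section{Excess Risk Bounds}

Local Rademacher complexities enter excess risk bounds through their fixed points. The functions $r\mapsto\Psi_r$ and $r\mapsto R_r(H_p)$ are nondecreasing, and become nonincreasing after division by $\sqrt r$. Unless $J=0$, which we exclude, they therefore have unique positive fixed points $\rho$ and $r^*$, respectively \citep[Lemma~3.2]{BBM05}. Proposition~\ref{prop:upper} gives $R_{2\rho}(H_p)\le2\rho$. If the lower bound of Section~\ref{sec:lower} applies at $r=\rho$, then also $R_{c^2\rho}(H_p)\ge cR_\rho(H_p)\ge c^2\rho$. In that case
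\[
 c^2\rho\le r^*\le2\rho .
\]
So no other estimate of the complexity can improve the fixed point $\rho$ by more than a constant.

On a fixed design, the same limit applies to every learner with values in $H_p$. Let $\x_1,\ldots,\x_n$ be deterministic, let the labels $y_i\in[-1,1]$ be independent with arbitrary laws, and define
\[
 \mathcal L(f)=\frac1n\sum_{i=1}^n\E\big(f(\x_i)-y_i\big)^2,\qquad
 \mathcal E(f)=\mathcal L(f)-\min_{g\in H_p}\mathcal L(g).
\]

\begin{theorem}[Excess risk on every design]\label{thm:risk}
Let $p\in[2,\infty]$, let $\hat\rho$ be the fixed point of $\widehat\Psi_r$, and let $\hat f_{\rm ERM}$ minimize the empirical squared loss over $H_p$. Then
\[
 \frac{c^2}8\,\hat\rho\le\inf_{\hat f}\sup\E\,\mathcal E(\hat f)\le\sup\E\,\mathcal E(\hat f_{\rm ERM})\le8\hat\rho ,
\]
where the suprema are over the laws of the labels and the infimum is over all estimators with values in $H_p$.
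\end{theorem}

\begin{proof}
Write $\inner{\cdot,\cdot}_n$ and $\norm{\cdot}_n$ for the empirical inner product and norm, normalized by $1/n$. Both bounds go through the offset form of the complexity, as in \citet{LRS15}.

\medskip\noindent\textsc{Lower bound.}\quad
Let $V=\E\sup_{f\in H_p}(\inner{\sigma,f}_n-\norm f_n^2)$. Restricting the supremum to functions $\frac c2f$ with $f\in H_p$ and $\norm f_n^2\le\hat\rho$, Theorem~\ref{thm:emp} gives
\[
 V\ge\frac c2\widehat R_{\hat\rho}(H_p)-\frac{c^2}4\hat\rho\ge\frac{c^2}4\hat\rho .
\]
Draw random signs $\sigma$, and given $\sigma$ let the labels $y_i\in\{\pm1\}$ be independent with means $\sigma_i/2$. Then $\mathcal L(f)=1-\inner{\sigma,f}_n+\norm f_n^2$. The vector $y$ is uniform on $\{\pm1\}^n$, and $\E[\sigma|y]=y/2$. For every estimator with values in $H_p$,
\[
 \E\big(\langle\sigma,\hat f\rangle_n-\Vert\hat f\Vert_n^2\big)
 =\E\big(\tfrac12\langle y,\hat f\rangle_n-\Vert\hat f\Vert_n^2\big)\le V/2 .
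\]
Its expected excess risk, averaged over $\sigma$, is thus at least $V-V/2\ge c^2\hat\rho/8$.

\medskip\noindent\textsc{Upper bound.}\quad
Let $f^*$ minimize $\mathcal L$ over $H_p$. Write $\hat f_{\rm ERM}-f^*=f_\w$ with $\norm{\w}_{2,p}\le2D$, and put $\zeta_i=y_i-\E y_i$. Convexity of $H_p$ and the definition of $\hat f_{\rm ERM}$ give $\norm{f_\w}_n^2\le\mathcal E(\hat f_{\rm ERM})\le2\inner{\zeta,f_\w}_n$. For $\theta\in\Theta_p$ we have $\sum_m\Vert\w^{(m)}\Vert^2/\theta_m\le4D^2$, and hence
\[
 \mathcal E(\hat f_{\rm ERM})\le4\hat\rho+\Big(4\inner{\zeta,f_\w}_n-\norm{f_\w}_n^2-\frac{\hat\rho}{D^2}\sum_m\frac{\Vert\w^{(m)}\Vert^2}{\theta_m}\Big).
\]
The supremum of the bracket over $\cH$ is $4\langle z,(J_\theta+\hat\rho D^{-2}I)^{-1}z\rangle$ with $z=\frac1n\sum_i\zeta_iT_\theta\x_i$. The $\zeta_i$ are independent and centered with variance at most $1$, so $\E\,z\otimes z\preceq J_\theta/n$. The expected supremum is thus at most $\frac4{n\hat\rho}\sum_j\min(\hat\rho,D^2\lambda_j(\theta))$. The infimum of this expression over $\theta$ is $4\widehat\Psi_{\hat\rho}^2/\hat\rho=4\hat\rho$.
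\end{proof}

\section{Discussion}\label{sec:disc}

We first measure the distance between \eqref{eq:KB} and the true complexity, and then compare the results and methods with earlier work.

\subsection{Equal vs.\ Optimized Weights}

Put $t=1-2/p$ and assume $t>0$. Every $\theta\in\Theta_p$ has entries at least $1$, so \eqref{eq:KB} exceeds $\sqrt2\,\Psi_r$ by a factor of at most $M^{t/2}$. This factor is attained for large $r$ when all kernels but one vanish.

A power of $M$ can be lost even when all blocks have the same distribution. Fix $\alpha>1$ and $D=1$, and let $z_0,z_1,\ldots$ be independent copies of $(\pm j^{-\alpha/2})_{j\ge1}$ with independent random signs. For large $M$, put $M_0=\lceil M^{(1+t)/(\alpha+t)}\rceil<M$. Let $\x^{(m)}=z_m$ for $m\le M_0$ and $\x^{(m)}=z_0$ for $m>M_0$. Thus $M_0$ kernels are independent and the others repeat a single kernel.

The spectrum of $k_\theta$ consists of the sequences $(\theta_mj^{-\alpha})_j$ for $m\le M_0$ and the sequence $(j^{-\alpha}\sum_{m>M_0}\theta_m)_j$. For $u\ge r$ we have $\sum_j\min(r,uj^{-\alpha})\asymp r^{1-1/\alpha}u^{1/\alpha}$, with constants depending on $\alpha$. Let $r\le1$. Equal weights give a truncated sum of order at least $r^{1-1/\alpha}M_0M^{t/\alpha}$. The weights $(2M_0)^t$ for $m\le M_0$ and $(2M)^t$ for $m>M_0$ lie in $\Theta_p$, and give a sum of order at most
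\[
 r^{1-1/\alpha}\big(M_0^{1+t/\alpha}+M^{(1+t)/\alpha}\big)\le2r^{1-1/\alpha}M_0^{1+t/\alpha}.
\]
Consequently, for all $n$ and all $r\le1$, the bound \eqref{eq:KB} overestimates $R_r(H_p)$ by a factor of order at least
\[
 (M/M_0)^{\frac t{2\alpha}}\asymp M^{\frac{t(\alpha-1)}{2\alpha(\alpha+t)}} .
\]

\subsection{Related Work}

The closest results are the lower bound of \citet{Men03} for one kernel and its extension to i.i.d.\ blocks by \citet{KB11,KB12}. That extension splits both constraints evenly among the blocks, which is not possible for correlated kernels. It covers all $p\ge1$ and is stated for radii down to $1/n$, so Theorem~\ref{thm:pop} does not contain its whole parameter range. Theorem~\ref{thm:example} shows that a narrower range is unavoidable for general kernels. \citet{Suz11} obtains fast rates for general mixed norms under an incoherence condition and polynomial eigenvalue decay, with a matching minimax bound when the kernels have equal complexity.

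Sharp estimates of localized Gaussian widths are known for $\ell_p$-balls in an orthonormal basis \citep{GLMP07} and for ellipsoids \citep{Men03,WFW18}. For convex hulls of finitely many points, \citet{Bel17} proves matching bounds under a restricted isometry condition. We are not aware of an earlier estimate with absolute constants for arbitrary linear images of block $\ell_p$-balls with $p>2$, even for zonotopes.

A related line of work concerns a different quantity, the minimax risk in a well-specified Gaussian model. There, linear estimators are optimal within a constant on orthosymmetric quadratically convex sets \citep{DLM90}. They are optimal within logarithmic factors on a family of sets that contains the finite-dimensional classes $H_p$ with $p\ge2$ \citep{JN18}.

Several ingredients of our proof are borrowed. The sampling probabilities in Lemma~\ref{lem:sample} are block versions of ridge leverage scores \citep{AM15}, and sampling after a change of density is a classical way to approximate zonoids \citep{BLM89}. Approximation by independent sampling generally costs a logarithmic oversampling factor, which would spoil our union bound. We avoid it because the subsample need not approximate the kernel: it only has to retain a fixed fraction of the effective dimension, and concavity then returns us to the full family in \eqref{eq:jensen}. The proof of Lemma~\ref{lem:small} uses Herbst's argument in the form familiar from self-bounding functions \citep{BLM13}.

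\section{Conclusion}

For $p\ge2$, the local Rademacher complexity of multiple kernel learning is, up to an absolute constant, that of one optimally weighted kernel. Reweighting can improve the bound of Kloft and Blanchard by a power of $M$, and no further improvement in order is possible. This holds at every radius for the empirical complexity, and above thresholds of optimal order for the population complexity.

The constant $c$ produced by our proof is very small, and its best value remains open. The argument relies on the squared block norm being a maximum of weighted Hilbert norms, so it does not apply to $p<2$.

\appendix
\section{Lemmata and Proofs}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:ridge} (Ridge representation)]
(a) The expression in braces in \eqref{eq:Q} is nondecreasing in $\theta$. It is jointly concave in $(\w,\theta)$, because $(v,t)\mapsto\norm v^2/t$ is convex. Its supremum over $\w$ is therefore nondecreasing and concave in $\theta$. The last claim follows from concavity and $Q_0=0$.

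(b) Let $\mathcal N=\{\eta\ge0~|~\norm\eta_\nu\le1\}$. By the duality of $\ell_{p/2}$ and $\ell_\nu$,
\begin{equation}\label{eq:dual}
 \norm{\w}_{2,p}^2=\max_{\eta\in\mathcal N}\sum_m\eta_m\Vert\w^{(m)}\Vert^2 .
\end{equation}
Let $\theta\in\Theta_p$ and let $\w$ be feasible for $Z(\xi)$. Testing \eqref{eq:Q} with multiples of $\w$ gives $Q_\theta(\xi)\ge\sup_t(2t\inner{\w,\xi}-2t^2)=\inner{\w,\xi}^2/2$. This is the upper bound.

For the lower bound, let $\w\in\cH$ and $t=(\inner{\w,J\w}+\norm{\w}_{2,p}^2)^{1/2}$. Then $\inner{\w,\xi}\le tZ(\xi)$, so $2\inner{\w,\xi}-t^2\le Z(\xi)^2$. By \eqref{eq:dual}, this says that
\[
 \sup_{\w\in\cH}\ \min_{\eta\in\mathcal N}\Big\{2\inner{\w,\xi}-\inner{\w,J\w}-\sum_m\eta_m\Vert\w^{(m)}\Vert^2\Big\}\le Z(\xi)^2 .
\]
The function in braces is continuous, concave in $\w$ and affine in $\eta$, and $\mathcal N$ is compact and convex. By the minimax theorem of \citet{Sion58}, there is one $\eta\in\mathcal N$ for which the supremum over $\w$ is at most $Z(\xi)^2$. Replace $\eta_m$ by $(\lfloor\theta_0\eta_m\rfloor+1)/\theta_0$. This does not increase the supremum, and it increases $\norm\eta_\nu$ by at most $M^{1/\nu}/\theta_0=1$. The new vector lies in $\mathcal G$.
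\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:small} (Small-ball inequality)]
Dividing the $\vv_i$ by $\sqrt U$ reduces the claim to $U=1$. Put $X=\sum_i\sigma_i\vv_i$. By Markov's inequality it suffices to show that
\begin{equation}\label{eq:laplace}
 \E\,e^{-\norm X^2/2}\le e^{-(\tr\Gamma)/10}.
\end{equation}
Orthogonal projections preserve the hypotheses and do not increase $\norm X$, and finite-rank projections capture $\tr\Gamma$ in the limit. We may therefore assume that $\cH$ is finite-dimensional.

Let $g$ be a standard Gaussian vector in $\cH$, and let $F(g)=\sum_i\E_{\vv_i}\sin^2\inner{g,\vv_i}$. Then
\[
 \E\,e^{-\norm X^2/2}=\E_g\prod_i\E_{\vv_i}\cos\inner{g,\vv_i}
 \le\E_g\prod_i\big(1-\E_{\vv_i}\sin^2\inner{g,\vv_i}\big)^{1/2}\le\E_g\,e^{-F(g)/2}.
\]
Since $\norm{\vv_i}\le1$,
\[
 \E F=\sum_i\E\,\frac{1-e^{-2\norm{\vv_i}^2}}2\ge\frac{1-e^{-2}}2\tr\Gamma\ge\frac25\tr\Gamma .
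\]
For a unit vector $u$, the Cauchy--Schwarz inequality gives $\inner{\nabla F,u}\le2\sqrt F\inner{u,\Gamma u}^{1/2}$. Hence $\norm{\nabla F}^2\le4F$.

We apply the Gaussian logarithmic Sobolev inequality $\E[\varphi^2\log\varphi^2]-\E\varphi^2\log\E\varphi^2\le2\E\norm{\nabla\varphi}^2$ \citep[see][Chapter~5]{BLM13} to $\varphi=e^{-tF/2}$. With $\Lambda(t)=\log\E e^{-tF}$, it yields
\[
 t\Lambda'(t)-\Lambda(t)\le-2t^2\Lambda'(t)\qquad(t>0).
\]
Thus $(2+1/t)\Lambda(t)$ is nonincreasing, and its limit as $t\to0$ is $-\E F$. At $t=1/2$ we obtain $\Lambda(1/2)\le-\E F/4\le-(\tr\Gamma)/10$, which proves \eqref{eq:laplace}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sample} (Subsampling the kernels)]
For $\tau\in[0,\infty)^M$ let $C_\tau=J^{1/2}T_\tau^2J^{1/2}$. This operator is linear in $\tau$ and has the same nonzero eigenvalues as $J_\tau$. Let $\delta_1,\ldots,\delta_M$ be the standard basis of $\mathbb R^M$, and put
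\[
 W(\tau)=(I+C_\theta)^{-1/2}C_\tau(I+C_\theta)^{-1/2},\qquad\ell_m=\tr W(\theta_m\delta_m).
\]
Then $W(\theta)\preceq I$ and $\sum_m\ell_m=\tr W(\theta)=d$. Independently for each $l\in[N]$, let
\[
 \vartheta_l=\frac{d\,\theta_m}{N\ell_m}\,\delta_m\qquad\text{with probability }\frac{\ell_m}d ,
\]
where $m$ ranges over the indices with $\ell_m>0$. The $m$th coordinate of $\E\,\vartheta_{[N]}$ is $\theta_m$ if $\ell_m>0$ and $0$ otherwise. This proves (a).

Each $W(\vartheta_l)$ is positive semidefinite with trace $d/N\le1$, and $\E W(\vartheta_{[N]})\preceq W(\theta)$. By independence,
\[
 \E\tr\big(W(\vartheta_{[N]})^2\big)\le N(d/N)^2+\tr\big(W(\theta)^2\big)\le2d .
\]
Applying Markov's inequality twice, we have with probability at least $1/2$ both
\[
 \tr\big(W(\vartheta_{[N]})^2\big)\le8d\qquad\text{and}\qquad\Vert\vartheta_{[N]}\Vert_1\le4\norm\theta_1 .
\]
On this event let $|S|\ge N/2$. Clearly $\norm{\vartheta_S}_1\le4\norm\theta_1$. Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $W(\vartheta_S)$. Then $\sum_j\mu_j=d|S|/N\in[d/2,d]$. Also $\sum_j\mu_j^2\le8d$, because $0\preceq W(\vartheta_S)\preceq W(\vartheta_{[N]})$. Since $(I+C_\theta)^{-1/2}$ is a contraction, $\mu_j\le\lambda_j(\vartheta_S)$ for all $j$. The Cauchy--Schwarz inequality now gives
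\[
 d(\vartheta_S)\ge\sum_j\frac{\mu_j}{1+\mu_j}\ge\frac{\big(\sum_j\mu_j\big)^2}{\sum_j\mu_j(1+\mu_j)}\ge\frac{d^2/4}{9d}=\frac d{36}.\qedhere
\]
\end{proof}

\begin{thebibliography}{99}

\bibitem[Alaoui and Mahoney(2015)]{AM15}
A.~El Alaoui and M.~W. Mahoney.
Fast randomized kernel ridge regression with statistical guarantees.
In \emph{Advances in Neural Information Processing Systems 28}, 2015.

\bibitem[Bartlett et~al.(2005)]{BBM05}
P.~L. Bartlett, O.~Bousquet, and S.~Mendelson.
Local Rademacher complexities.
\emph{Annals of Statistics}, 33(4):1497--1537, 2005.

\bibitem[Bellec(2017)]{Bel17}
P.~C. Bellec.
Localized Gaussian width of $M$-convex hulls with applications to Lasso and convex aggregation.
arXiv:1705.10696, 2017.

\bibitem[Boucheron et~al.(2013)]{BLM13}
S.~Boucheron, G.~Lugosi, and P.~Massart.
\emph{Concentration Inequalities: A Nonasymptotic Theory of Independence}.
Oxford University Press, 2013.

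\bibitem[Bourgain et~al.(1989)]{BLM89}
J.~Bourgain, J.~Lindenstrauss, and V.~Milman.
Approximation of zonoids by zonotopes.
\emph{Acta Mathematica}, 162:73--141, 1989.

\bibitem[Calderbank et~al.(1997)]{CCKS97}
A.~R. Calderbank, P.~J. Cameron, W.~M. Kantor, and J.~J. Seidel.
$\mathbb Z_4$-Kerdock codes, orthogonal spreads, and extremal Euclidean line-sets.
\emph{Proceedings of the London Mathematical Society}, 75(2):436--480, 1997.

\bibitem[Donoho et~al.(1990)]{DLM90}
D.~L. Donoho, R.~C. Liu, and B.~MacGibbon.
Minimax risk over hyperrectangles, and implications.
\emph{Annals of Statistics}, 18(3):1416--1437, 1990.

\bibitem[Gordon et~al.(2007)]{GLMP07}
Y.~Gordon, A.~E. Litvak, S.~Mendelson, and A.~Pajor.
Gaussian averages of interpolated bodies and applications to approximate reconstruction.
\emph{Journal of Approximation Theory}, 149(1):59--73, 2007.

\bibitem[Juditsky and Nemirovski(2018)]{JN18}
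A.~Juditsky and A.~Nemirovski.
Near-optimality of linear recovery from indirect observations.
\emph{Mathematical Statistics and Learning}, 1(2):171--225, 2018.

\bibitem[Kloft and Blanchard(2011)]{KB11}
M.~Kloft and G.~Blanchard.
The local Rademacher complexity of $\ell_p$-norm multiple kernel learning.
arXiv:1103.0790, 2011.

\bibitem[Kloft and Blanchard(2012)]{KB12}
M.~Kloft and G.~Blanchard.
On the convergence rate of $\ell_p$-norm multiple kernel learning.
\emph{Journal of Machine Learning Research}, 13:2465--2502, 2012.

\bibitem[Liang et~al.(2015)]{LRS15}
T.~Liang, A.~Rakhlin, and K.~Sridharan.
Learning with square loss: Localization through offset Rademacher complexity.
In \emph{Proceedings of the 28th Conference on Learning Theory}, 2015.

\bibitem[Mendelson(2003)]{Men03}
S.~Mendelson.
On the performance of kernel classes.
\emph{Journal of Machine Learning Research}, 4:759--771, 2003.

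\bibitem[Sion(1958)]{Sion58}
M.~Sion.
On general minimax theorems.
\emph{Pacific Journal of Mathematics}, 8(1):171--176, 1958.

\bibitem[Suzuki(2011)]{Suz11}
T.~Suzuki.
Fast learning rate of non-sparse multiple kernel learning and optimal regularization strategies.
arXiv:1111.3781, 2011.

\bibitem[Wei et~al.(2018)]{WFW18}
Y.~Wei, B.~Fang, and M.~J. Wainwright.
From Gauss to Kolmogorov: Localized measures of complexity for ellipses.
arXiv:1803.07763, 2018.

\end{thebibliography}
\end{document}
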